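\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal Ratio for Non-monotone Submodular Maximization with Group Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Ratio under Group Fairness}
\institute{}
\maketitle

\begin{abstract}
Many selection tasks in machine learning amount to maximizing a submodular function. When the items belong to demographic groups, a natural requirement is that the selection contain between an $\alpha$ fraction and a $\beta$ fraction of every group, both rounded down. For non-monotone objectives, Yuan and Tang obtained the ratio $\gamma/2$ when $\alpha\le1/2$ and $\gamma/3$ when $\alpha>1/2$, where $\gamma$ is the ratio available under a matroid constraint. Even with an optimal matroid algorithm, these ratios are below $0.236$ and $0.157$. We give a $(1/3-\epsilon)$-approximation for all $\alpha$ and $\beta$, and we prove that $1/3$ is optimal in the value oracle model. For $\alpha\le1/2$ we obtain $0.416$, against an upper bound of $0.4375$. The ratio $1/3$ is also optimal under an additional global size constraint, apart from one degenerate case, which we show admits no constant ratio.
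\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns. They are a standard model for data summarization, feature selection and recommendation. They are often non-monotone, because a redundant item can make a selection worse. An algorithm that looks only at utility may take far too many or too few items from some part of the population, and this has led to the study of submodular maximization under group quotas \cite{CHV,EMNTT}.

Yuan and Tang \cite{YT} proposed quotas that scale with the groups. The ground set $V$ is divided into groups $V_1,\dots,V_m$, and a set is \emph{$(\alpha,\beta)$-fair} if it contains between $\lfloor\alpha|V_i|\rfloor$ and $\lfloor\beta|V_i|\rfloor$ items of each $V_i$. Their algorithm drops one side of the quotas, solves the resulting matroid problem with ratio $\gamma$, and repairs the solution at random. The repair costs a factor of $2$ when $\alpha\le1/2$ and a factor of $3$ otherwise. In this paper we avoid the repair step and determine the best constant ratio for the problem.

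\subsection{Our Contributions}
\begin{itemize}
\item We give a randomized $(1/3-\epsilon)$-approximation for all $\alpha\le\beta$. No algorithm with subexponentially many value queries achieves $1/3+\epsilon$.
\item The hardest instances have $\alpha$ just below $2/3$. We obtain $0.416$ for $\alpha\le1/2$ and $0.379$ for $\alpha\ge2/3$. We do not show that these two ratios are optimal, but they are within $0.022$ and $0.015$ of our upper bounds. If all the numbers $\alpha|V_i|$ are integers, we obtain $4/9-\epsilon$, and the optimal $1/2-\epsilon$ if moreover $\alpha=1/2$.
\item With a global cardinality constraint, the optimal ratio is still $1/3$, provided that $\alpha\le 1/2$, or $\beta<1$, or no group is a singleton. In the remaining case no constant ratio is possible, so the last theorem of \cite{YT} also needs such a proviso.
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case ratios over each range of $\alpha$. Problem \textbf{P.0} has only the quotas, and \textbf{P.A} also has a global cardinality constraint. A star means that $\beta<1$ or that no group is a singleton.}
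\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
\hline
Problem & Range & Earlier \cite{YT,ETNV} & This paper & Upper bound\\
\hline
\textbf{P.0} & $\alpha\le1/2$ & $\gamma/2<0.236$ & $0.416$ & $7/16=0.4375$\\
\textbf{P.A} & $\alpha\le1/2$ & $\gamma/2<0.236$ & $0.379$ & $1-e^{-1/2}<0.394$\\
\textbf{P.0}, \textbf{P.A}$^*$ & $1/2<\alpha<2/3$ & $\gamma/3<0.157$ & $1/3-\epsilon$ & $1/3$\\
\textbf{P.0}, \textbf{P.A}$^*$ & $\alpha\ge2/3$ & $\gamma/2<0.236$ & $0.379$ & $1-e^{-1/2}<0.394$\\
\hline
\end{tabular}
\end{table}

\subsection{Additional Related Works}
The closest work after \cite{YT} is that of El Halabi et al.\ \cite{ETNV}. For arbitrary quotas and a cardinality constraint they obtain $\gamma(1-r)$, where $r$ is the least $\ell_\infty$-norm of a fractional solution or of the complement of one, and they show that $1-r$ cannot be exceeded in general. They also observe that the analysis of \cite{YT} gives $\gamma/2$ for every $\alpha$ when the quotas are exactly proportional. Their bound remains better than ours on instances with $r$ close to $0$, but with rounded quotas $r$ can approach $2/3$.

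The matroid ratio $\gamma$ has risen from $1/e$ \cite{FNS} to $0.401$ \cite{BF}, then to $4/9$ \cite{AL} and to $2\sqrt3-3$ \cite{AD}. Chen et al.\ \cite{CGLSZ} recently characterized its optimal value, which is at most $8/17$ \cite{AL,FK}. These algorithms are for down-closed constraints and do not enforce lower quotas.

Our method builds on several earlier ideas. Pedramfar and Aggarwal \cite{PA} showed how to combine online linear optimization with a bound on the optimum that holds up to a linear term. We compose two such bounds. Lemma~\ref{lem:greedy} is the analysis of measured continuous greedy \cite{FNS}, put in linear form as in \cite{LJPSA} and started away from the origin. Lemma~\ref{lem:double} extends an inequality of Aggarwal and Lu \cite[Lemma 4.1]{AL} and follows their proof, which descends from double greedy \cite{BFNS15}. A related inequality on $[1/4,3/4]^n$ appears in \cite{USM}, and Aggarwal and Du \cite{AD} use exponential and linear-fractional maps on separate sets of coordinates. The bounds in \cite{AL,AD} prescribe one output value for each coordinate. Our composed bound holds on a whole interval of values for each coordinate, and this freedom lets us meet the quotas exactly.

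Our upper bounds use the hard functions of Vondr\'ak \cite{V} and of Oveis Gharan and Vondr\'ak \cite{OV}. We add a choice of groups for which a single fraction $\alpha$ produces the quotas that those functions need.

\section{Preliminaries and Problem Statement}\label{sec:prelim}
Let $V$ consist of $n$ items, and let $f:2^V\to\mathbb{R}_+$ be given by a value oracle. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. We assume that $f$ is submodular, that is, $f(v\mid S)\ge f(v\mid S')$ whenever $S\subseteq S'$ and $v\notin S'$. The function $S\mapsto f(V\setminus S)$ is then submodular too. The groups $V_1,\dots,V_m$ partition $V$. Given $0\le\alpha\le\beta\le1$, put $n_i=|V_i|$, $\ell_i=\lfloor\alpha n_i\rfloor$ and $u_i=\lfloor\beta n_i\rfloor$.

\begin{center}
\fbox{\begin{minipage}{0.55\textwidth}\small
\textbf{P.0} $\max f(S)$\\
\textbf{subject to:} $\ell_i\le|S\cap V_i|\le u_i,\ \forall i\in[m]$.
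\end{minipage}}
\end{center}

Section~\ref{sec:global} adds a constraint $|S|\le c$, with an integer $c\ge\sum_i\ell_i$. We allow it already in this section, \textbf{P.0} being the case $c=n$. Let $OPT$ be an optimal set. Write $x(A)=\sum_{v\in A}x_v$, and define
\[
P=\{x\in[0,1]^V:\ \ell_i\le x(V_i)\le u_i\ \ \forall i\in[m],\quad x(V)\le c\}.
\]

The case $\alpha=1$ is trivial, so let $\alpha<1$, which gives $\ell_i<n_i$. We delete every group with $u_i=0$. If $c=\sum_i\ell_i$, we also delete every group with $\ell_i=0$. No feasible set meets these groups. Each remaining item lies in some feasible set and outside some other feasible set.

Let $R(x)$ contain each item $v$ independently with probability $x_v$. The multilinear extension of $f$ is $F(x)=\E[f(R(x))]$. Its partial derivatives $\partial_vF(x)=\E[f(v\mid R(x)\setminus\{v\})]$ are non-increasing in $x$. Hence $F$ is concave along non-negative directions and convex along the directions $\one_{\{v\}}-\one_{\{v'\}}$ \cite{CCPV}. Products and maxima ($\vee$) of vectors are taken coordinatewise. Arithmetic on real numbers is treated as exact, and approximation ratios refer to the expected value of an output that is always feasible.

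\begin{lemma}[{\cite[Lemma 2.2]{BFNS14}}]\label{lem:sample}
Let $h$ be non-negative and submodular. If a random set $R$ misses each item with probability at least $\pi$, then $\E[h(R)]\ge\pi h(\emptyset)$.
\end{lemma}

The next lemma is randomized pipage rounding \cite{CCPV}.

\begin{lemma}\label{lem:round}
Any $y\in P$ can be rounded in polynomial time to a feasible set $S$ with $\E[f(S)]\ge F(y)$.
\end{lemma}
\emph{Proof:} Given two fractional coordinates $v,v'$, move along $\pm(\one_{\{v\}}-\one_{\{v'\}})$ until one of them is integral, choosing the sign at random so that the mean displacement is zero. By convexity, the expected value of $F$ does not decrease. Do this inside groups until each group has at most one fractional coordinate. However these coordinates are rounded later, $|S\cap V_i|$ will be $\lfloor y(V_i)\rfloor$ or $\lceil y(V_i)\rceil$, so the quotas will hold. Continue across groups, and round the last fractional coordinate, if there is one, preserving its mean. Then $|S|\le\lceil y(V)\rceil\le c$. $\Box$

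\medskip
By submodularity, every marginal value of $f$ is bounded in absolute value by
\[
M=\max_{v\in V}\max\{|f(v\mid\emptyset)|,\ |f(v\mid V\setminus\{v\})|\}.
\]
We assume that $V\ne\emptyset$ and $M>0$, since otherwise every feasible set is optimal.

\begin{lemma}\label{lem:scale}
$M\le4n^2f(OPT)$.
\end{lemma}
\emph{Proof:} For each item take one feasible set that contains it and one that does not. The average $z\in P$ of these $2n$ indicator vectors lies in $[\pi,1-\pi]^V$, where $\pi=1/(2n)$. Fix $S\subseteq V$ and let $z'=z\vee\one_S$. Lemma~\ref{lem:sample}, applied to $f(S\cup\cdot)$, gives $F(z')\ge\pi f(S)$. The point $z''=(z-\pi z')/(1-\pi)$ satisfies $0\le z''\le z'$ and $z=\pi z'+(1-\pi)z''$, so concavity gives $F(z)\ge\pi F(z')$. By Lemma~\ref{lem:round}, $f(OPT)\ge F(z)\ge\pi^2f(S)$. Thus all values of $f$ lie in $[0,4n^2f(OPT)]$. $\Box$

\medskip
We now prepare the hardness results. Fix integers $k\ge2$ and $d\ge1$. Let $X$ consist of $k$ \emph{heads} $b_j$ and $kd$ \emph{tails} $t_{jl}$, where $j\in\mathbb{Z}_k$ and $l\in\mathbb{Z}_d$. The ground set $[N]\times X$ consists of $N$ \emph{copies} of $X$.

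\begin{lemma}\label{lem:hard}
Fix $\theta\in[0,1]$. Suppose that for each $N$ we are given a family of feasible subsets of $[N]\times X$ with the following two properties.
\begin{enumerate}
\item[(a)] Every feasible set has at most $N$ tails and at least $\theta kN-1$ heads.
\item[(b)] However one tail and one head are marked in each copy, some feasible set contains all the marked tails and no marked head.
\end{enumerate}
Then no algorithm with $2^{o(N)}$ value queries maximizes non-negative submodular functions over these families with a constant ratio greater than
\[
\Gamma=k(1-\theta)\Big(1-\big(1-\tfrac1{kd}\big)^d\Big).
\]
\end{lemma}
\emph{Proof:} For $S\subseteq X$, let $h(S)$ count the indices $j$ for which $S$ contains some $t_{jl}$ but not $b_j$. This function is a coverage function minus a modular one, so it is submodular. Its multilinear extension is
\[
H(\xi)=\sum_j(1-\xi_{b_j})\Big(1-\prod_l(1-\xi_{t_{jl}})\Big).
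\]
The group $\mathbb{Z}_k\times\mathbb{Z}_d$ acts on $X$ by shifting indices and preserves $h$. Its orbits are the heads and the tails. Let $\bar\xi$ be obtained from $\xi$ by averaging over each orbit.

We use the following statement of Vondr\'ak \cite[Lemmas 3.1 and 3.2]{V}, which holds for any non-negative submodular function invariant under a permutation group. For every $\epsilon>0$ there are $\delta>0$ and $\hat H:[0,1]^X\to\mathbb{R}_+$ such that:
\begin{itemize}
\item $|\hat H-H|\le\epsilon$ everywhere, and $\hat H(\xi)=\hat H(\bar\xi)$ whenever $\|\xi-\bar\xi\|^2\le\delta$;
\item for every $N$, if each $j\in X$ is the label of $N$ items and $\xi_j(S)$ is the fraction of those items that lie in $S$, then $S\mapsto\hat H(\xi(S))$ is submodular.
\end{itemize}

Draw independent uniform shifts $\sigma_1,\dots,\sigma_N$, give the item $(r,j)\in[N]\times X$ the hidden label $\sigma_r(j)$, and let $f(S)=\hat H(\xi(S))$. Mark the items labelled $t_{00}$ and $b_0$. Then (b) shows that the optimum is at least $1-\epsilon$.

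For a fixed $S$, the vector $\bar\xi(S)$ records only the fractions of all heads and of all tails that lie in $S$, so it does not depend on the shifts. Each $\xi_j(S)$ is an average of $N$ independent indicators and has mean $\bar\xi_j(S)$. By Hoeffding's inequality, $\|\xi(S)-\bar\xi(S)\|^2>\delta$ has probability at most $2|X|e^{-2N\delta/|X|}$.

Fix the random bits of an algorithm with $2^{o(N)}$ queries, and answer each query $S$ by $\hat H(\bar\xi(S))$. The queries and the output of this run do not depend on the shifts. By a union bound over these sets, with probability $1-o(1)$ the run on $f$ is the same and its output $S$ has value $\hat H(\bar\xi(S))$. By (a), this value is at most $\Gamma+1/N+\epsilon$. Since $f\le k+\epsilon$ everywhere, the expected value over the shifts and the random bits is at most $\Gamma+\epsilon+o(1)$. The same bound therefore holds for some fixed shifts. As $\epsilon$ is arbitrary, the lemma follows. $\Box$

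\medskip
Below, we say that a ratio \emph{cannot be exceeded} if no algorithm with $2^{o(n)}$ value queries achieves a larger constant ratio.

\section{Non-monotone Submodular Maximization with Group Fairness}\label{sec:main}
\paragraph{Warm-up: Half of Every Group.} Suppose that $\alpha=\beta=1/2$ and all groups have even size. If $x\in P$, then $y=\frac14\one+\frac12x$ also lies in $P$. A special case of Lemma~\ref{lem:double} below provides a vector $w$, which does not depend on $OPT$, such that
\[
f(OPT)\le2F(y)+\ip{w}{\one_{OPT}-x}.
\]
Updating $x$ by online gradient ascent makes the last term negligible on average, and this gives the ratio $1/2-\epsilon$. In general, rounding forces different groups to have different densities. For example, $\alpha=\beta=0.66$ selects one item out of $3$ but $66$ out of $100$. We therefore let the map from $x$ to $y$ vary from group to group.

\subsection{An algorithm for a band of densities}
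Let $0\le p\le q\le1$. An instance of \textbf{P.0} has \emph{band} $[p,q]$ if
\begin{equation}\label{eq:band}
u_i\ge pn_i\quad\text{and}\quad\ell_i\le qn_i\qquad\forall i\in[m].
\end{equation}
The algorithm has parameters $\lambda>0$, $\rho>0$ and $0\le\tau\le3/(1+\lambda)$, where $\rho$ is the target ratio. For $r,t\in[0,1]$ define
\begin{align*}
D&=e^{-\tau}(1+\lambda\tau), & \mu&=D/\rho-1-\lambda,\\
I(r)&=\int_0^\tau e^{-rs}\,ds, & G(r)&=\frac{\lambda+r}{1+\lambda I(r)},\\
\phi(t)&=1-\frac{\lambda e^{-\tau t}}{\lambda+t}, & \psi(t)&=1-\rho\,G(1-t).
\end{align*}

\begin{definition}
The triple $(\lambda,\tau,\rho)$ \emph{fits} $[p,q]$ if
\begin{align}
&\phi(p)\le p\ \text{ when }p>0,\qquad \tau+1/\lambda\le1\ \text{ when }p=0,\label{eq:c1}\\
&\rho\le\rho_1:=\frac{4\lambda D}{(2\lambda+1)^2},\label{eq:c2}\\
&\rho\le\rho_2:=\frac{1-q}{qG(0)+(1-q)G(1)}.\label{eq:c3}
\end{align}
\end{definition}

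Condition (\ref{eq:c2}) says that $\mu\ge1/(4\lambda)$. For $q<1$, substitution shows that one fitting triple is
\begin{equation}\label{eq:simple}
\lambda=1-p,\qquad\tau=0,\qquad\rho=\min\Big\{\frac{4(1-p)}{(3-2p)^2},\ \frac{1-q}{2-p-q}\Big\}.
\end{equation}
This choice suffices for the ratio $1/3$. A positive $\tau$ is needed only for the ratios $0.416$ and $0.379$.

Fix a triple that fits $[p,q]$. The algorithm maintains a point $x\in P$ and works as follows.
\begin{enumerate}
\item For each group $V_i$, set $y_v=(1-\theta_i)\phi(x_v)+\theta_i\psi(x_v)$ for all $v\in V_i$, where $\theta_i\in[0,1]$ brings $y(V_i)$ as close as possible to $x(V_i)$.
\item Sample the vector $\hat w$ of Lemma~\ref{lem:key} for the pair $(x,y)$. Move $x$ in the direction $\hat w$ and project it back onto $P$. The projection is a separable convex quadratic program.
\item After $T$ repetitions, choose one of the points $y$ uniformly at random and round it.
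\end{enumerate}

\begin{algorithm}[ht]
\caption{Approximation algorithm for the band $[p,q]$}\label{alg}
\begin{algorithmic}[1]
\STATE $T\leftarrow\lceil256n^6/\epsilon^2\rceil$, $\eta\leftarrow1/(4M\sqrt T)$, $x^1\leftarrow$ any point of $P$
\FOR{$j=1,\dots,T$}
\STATE compute $y^j$ from $x^j$ as in Step 1
\STATE sample $\hat w^j$ for $(x^j,y^j)$ as in Lemma~\ref{lem:key}
\STATE $x^{j+1}\leftarrow$ the Euclidean projection of $x^j+\eta\hat w^j$ onto $P$
\ENDFOR
\STATE choose $j\in[T]$ uniformly and round $y^j$ to $A^{approx}$ by Lemma~\ref{lem:round}
\RETURN $A^{approx}$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the pseudocode. To prove that its output is feasible, we first describe the values between $\phi(t)$ and $\psi(t)$.

\begin{lemma}\label{lem:factor}
For $t\in[0,1]$ we have $0\le\phi(t)\le\psi(t)<1$. Every $y\in[\phi(t),\psi(t)]$ can be written as $y=a+(1-a)z$ with $a,z\in[0,1]$ such that
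\begin{align}
&\frac{D}{1+\lambda I(1-t)}\le1-a\le e^{-\tau t},\label{eq:a}\\
&z=\frac{t+\mu'}{1+\lambda+\mu'}\quad\text{for some }\mu'\in\Big[\frac{t(1-t)}{\lambda},\,\mu\Big].\label{eq:z}
\end{align}
\end{lemma}
\emph{Proof:} Since $\tau t+(1-t)s\le\tau$ for $s\le\tau$, we have
\[
e^{-\tau t}(1+\lambda I(1-t))\ge e^{-\tau}+\lambda\tau e^{-\tau}=D.
\]
So (\ref{eq:a}) lets $1-a$ range over a non-empty interval $J_1\subseteq(0,1]$. The range of $\mu'$ is non-empty because $\mu\ge1/(4\lambda)$. Using $\lambda(1+\lambda)+t(1-t)=(\lambda+t)(1+\lambda-t)$, we see that (\ref{eq:z}) lets $1-z$ range over
\[
J_2=\Big[\frac{1+\lambda-t}{1+\lambda+\mu},\ \frac{\lambda}{\lambda+t}\Big]\subseteq(0,1].
\]
The left endpoints of $J_1$ and $J_2$ have product $1-\psi(t)$, and the right endpoints have product $1-\phi(t)$. This proves the first claim. For the second, take $1-a=\min\{\max J_1,\,(1-y)/\min J_2\}$ and $1-z=(1-y)/(1-a)$. $\Box$

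\begin{lemma}\label{lem:feasible}
For every $x\in[0,1]^V$, the point $y$ of Step 1 satisfies
\begin{equation}\label{eq:sums}
\min\{x(V_i),qn_i\}\le y(V_i)\le\max\{x(V_i),pn_i\}\qquad\forall i\in[m].
\end{equation}
Hence $A^{approx}$ is feasible for every instance of \textbf{P.0} with band $[p,q]$.
\end{lemma}
\emph{Proof:} The function $1-\phi$ is a product of two positive, non-increasing, convex functions. So $\phi$ is non-decreasing and concave. Also $\phi(0)=0$ and $\phi'(0)=\tau+1/\lambda$. Thus (\ref{eq:c1}) gives $\phi(t)\le\max\{t,p\}$ on $[0,1]$, and by Jensen's inequality,
\begin{equation}\label{eq:low}
\sum_{v\in V_i}\phi(x_v)\le n_i\,\phi\big(x(V_i)/n_i\big)\le\max\{x(V_i),pn_i\}.
\end{equation}

Next we show that $G$ is increasing and convex. The factor $s-2\tau/3$ changes sign from negative to positive, and $e^{-rs}$ is non-increasing in $s$. Therefore
\[
I''(r)+\tfrac{2\tau}3I'(r)=\int_0^\tau s\big(s-\tfrac{2\tau}3\big)e^{-rs}\,ds\le e^{-2r\tau/3}\int_0^\tau s\big(s-\tfrac{2\tau}3\big)\,ds=0.
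\]
Let $Q=1/(1+\lambda I)$. Then $Q'=-\lambda I'Q^2\ge0$ and $Q''\ge-\lambda I''Q^2\ge-\frac{2\tau}3Q'$. So $G=(\lambda+r)Q$ is increasing, and
\[
G''=2Q'+(\lambda+r)Q''\ge\big(2-\tfrac{2\tau}3(1+\lambda)\big)Q'\ge0.
\]
It follows that $\psi(t)\ge\chi(t):=1-\rho\,(tG(0)+(1-t)G(1))$. The function $\chi$ is affine and non-decreasing. It satisfies $\chi(0)=\psi(0)\ge0$, and $\chi(q)\ge q$ by (\ref{eq:c3}). Hence $\chi(t)\ge\min\{t,q\}$, and
\begin{equation}\label{eq:high}
\sum_{v\in V_i}\psi(x_v)\ge n_i\,\chi\big(x(V_i)/n_i\big)\ge\min\{x(V_i),qn_i\}.
\end{equation}

Now $y(V_i)$ is the point nearest to $x(V_i)$ in the interval from $\sum_{v\in V_i}\phi(x_v)$ to $\sum_{v\in V_i}\psi(x_v)$. So (\ref{eq:low}) and (\ref{eq:high}) give (\ref{eq:sums}). If $x\in P$, then (\ref{eq:band}) and (\ref{eq:sums}) give $\ell_i\le y(V_i)\le u_i$, and Lemma~\ref{lem:round} applies. $\Box$

\subsubsection{Performance Analysis}
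Fix $x\in[0,1]^V$ and any $y$ with $\phi(x_v)\le y_v\le\psi(x_v)$ for all $v$. Applying Lemma~\ref{lem:factor} to each coordinate, with $t=x_v$, gives vectors $a,z$ and numbers $\mu_v$ such that $y=a+(\one-a)z$. Let $O\subseteq V$ be arbitrary and put $o=\one_O$. We compare $f(O)$ with $F(y)$ in two stages. The vectors $w'$ and $w''$ defined below do not depend on $O$.

For the first stage, set
\[
a_v(s)=1-(1-a_v)e^{sx_v},\qquad w'_v=\lambda\int_0^\tau e^{-s}(1-a_v(s))\,\partial_vF(a(s))\,ds.
\]
We have $a(0)=a$, and the upper bound in (\ref{eq:a}) keeps $a(s)$ in $[0,1]^V$ for $0\le s\le\tau$.

\begin{lemma}\label{lem:greedy}
$D\,f(O)\le F(o\vee a)+\lambda F(a)+\ip{w'}{o-x}$.
\end{lemma}
\emph{Proof:} Let $W=1+\lambda\int_0^\tau e^{-s}ds$. Choose a random point $b$ by taking $a$ with probability $1/W$, and $a(s)$ with density $\lambda e^{-s}/W$ on $[0,\tau]$. The set $R(b)$ misses $v$ with probability $(1-a_v)(1+\lambda I(1-x_v))/W$. This is at least $D/W$ by (\ref{eq:a}). Lemma~\ref{lem:sample}, applied to $f(O\cup\cdot)$, gives
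\begin{equation}\label{eq:mix}
D\,f(O)\le F(o\vee a)+\lambda\int_0^\tau e^{-s}F(o\vee a(s))\,ds.
\end{equation}
Let $g(s)=(\one-a(s))\nabla F(a(s))$, so that $\frac{d}{ds}F(a(s))=-\ip{g(s)}{x}$. By concavity along the direction $o\vee a(s)-a(s)=o\,(\one-a(s))$,
\begin{align*}
e^{-s}F(o\vee a(s))&\le e^{-s}\big(F(a(s))+\ip{g(s)}{o}\big)\\
&=-\frac{d}{ds}\big[e^{-s}F(a(s))\big]+e^{-s}\ip{g(s)}{o-x}.
\end{align*}
Hence the last term of (\ref{eq:mix}) is at most $\lambda F(a)-\lambda e^{-\tau}F(a(\tau))+\ip{w'}{o-x}$. The lemma follows because $F\ge0$. $\Box$

\medskip
For the second stage, let $H(\xi)=F(a+(\one-a)\xi)$. This is the multilinear extension of the non-negative submodular function $S\mapsto\E[f(S\cup R(a))]$. It satisfies $H(0)=F(a)$, $H(o)=F(o\vee a)$ and $H(z)=F(y)$. Number the items so that $\mu_1\le\dots\le\mu_n$. For $0\le k\le n$, let $L^k$, $C^k$ and $U^k$ agree with $z$ on the first $k$ coordinates, and with $0$, $o$ and $\one$, respectively, on the others. Define
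\[
A_k=\partial_kH(L^{k-1}),\qquad B_k=\partial_kH(U^{k-1}),\qquad w''_k=(1-z_k)A_k+z_kB_k.
\]
When every $\mu_k$ equals $x_k(1-x_k)/\lambda$, the next lemma is the inequality of Aggarwal and Lu \cite{AL}, applied to $H$.

\begin{lemma}\label{lem:double}
$F(o\vee a)+\lambda F(a)\le(1+\lambda+\mu)F(y)+\ip{w''}{o-x}$.
\end{lemma}
\emph{Proof:} Since $L^{k-1}\le C^{k-1}\le U^{k-1}$, we have $A_k\ge\partial_kH(C^{k-1})\ge B_k$. By multilinearity,
\begin{align}
H(C^{k-1})-H(C^k)&=(o_k-z_k)\,\partial_kH(C^{k-1})\nonumber\\
&\le o_k(1-z_k)A_k-(1-o_k)z_kB_k\nonumber\\
&=(o_k-x_k)w''_k+x_k(1-z_k)A_k-(1-x_k)z_kB_k.\label{eq:step}
\end{align}
Substituting (\ref{eq:z}) gives
\[
\lambda z_k-x_k(1-z_k)=\mu_k(1-z_k)-(1-x_k)z_k=\frac{\lambda\mu_k-x_k(1-x_k)}{1+\lambda+\mu_k}=:\delta_k\ge0.
\]
So the last two terms of (\ref{eq:step}) add up to
\begin{multline*}
\lambda z_kA_k-\mu_k(1-z_k)B_k-\delta_k(A_k-B_k)\\
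\le\lambda\big(H(L^k)-H(L^{k-1})\big)+\mu_k\big(H(U^k)-H(U^{k-1})\big).
\end{multline*}
Summing (\ref{eq:step}) over $k$, we obtain
\[
H(o)-H(z)\le\ip{w''}{o-x}+\lambda\big(H(z)-H(0)\big)+\sum_{k=1}^n\mu_k\big(H(U^k)-H(U^{k-1})\big).
\]
With $\mu_0=0$, the last sum equals $\mu_nH(z)-\sum_{k=1}^n(\mu_k-\mu_{k-1})H(U^{k-1})$. This is at most $\mu H(z)$, because $H\ge0$ and $0\le\mu_1\le\dots\le\mu_n\le\mu$. Rearranging proves the lemma. $\Box$

\begin{lemma}\label{lem:key}
Given $x$ and $y$ as above, one can sample with $O(n)$ value queries a vector $\hat w\in[-4M,4M]^V$ whose mean $w$ satisfies
\begin{equation}\label{eq:key}
F(y)\ge\rho f(O)-\frac{\ip{w}{\one_O-x}}{1+\lambda+\mu}\qquad\forall O\subseteq V.
\end{equation}
\end{lemma}
\emph{Proof:} Let $w=w'+w''$. Since $D=\rho(1+\lambda+\mu)$, Lemmas~\ref{lem:greedy} and~\ref{lem:double} give (\ref{eq:key}). The number $w'_v$ is the mean of $\lambda\tau e^{-s}(1-a_v(s))\partial_vF(a(s))$ for uniform $s\in[0,\tau]$. The number $w''_v$ is $1-a_v$ times a convex combination of the values of $\partial_vF$ at two known points. Sample $s$, and replace each of these three derivatives $\partial_vF(b)$ by a sample of $f(v\mid R(b)\setminus\{v\})$. The result $\hat w_v$ has mean $w_v$, and $|\hat w_v|\le(\lambda\tau+1)M\le4M$. $\Box$

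\medskip
It remains to bound the linear term, which we do by the usual analysis of online gradient ascent \cite{Z}.

\begin{theorem}\label{thm:band}
Suppose that $(\lambda,\tau,\rho)$ fits $[p,q]$ or fits $[1-q,1-p]$. Then, for every $\epsilon>0$, the instances of \textbf{P.0} with band $[p,q]$ admit a $(\rho-\epsilon)$-approximation in time polynomial in $n$ and $1/\epsilon$.
\end{theorem}
\emph{Proof:} Suppose first that the triple fits $[p,q]$, and let $o=\one_{OPT}\in P$. Projection onto $P$ does not increase the distance to $o$, so
\[
\|x^{j+1}-o\|^2\le\|x^j-o\|^2-2\eta\ip{\hat w^j}{o-x^j}+16\eta^2nM^2.
\]
Summing over $j$, and using $\|x^1-o\|^2\le n$ and Lemma~\ref{lem:scale}, we get
\[
\frac1T\sum_{j=1}^T\ip{\hat w^j}{o-x^j}\le\frac{n}{2\eta T}+8\eta nM^2=\frac{4nM}{\sqrt T}\le\epsilon f(OPT).
\]
Conditioned on the earlier rounds, the mean of $\hat w^j$ satisfies (\ref{eq:key}) at $(x^j,y^j)$. Taking expectations and using Lemmas~\ref{lem:round} and~\ref{lem:feasible},
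\[
\E[f(A^{approx})]\ge\frac1T\sum_{j=1}^T\E[F(y^j)]\ge(\rho-\epsilon)f(OPT).
\]

Now suppose that the triple fits $[1-q,1-p]$. In each round, apply Step 1 and Lemma~\ref{lem:key} to the function $f(V\setminus\cdot)$ at the point $\one-x$, obtaining $\tilde y$ and $\tilde w$. Use $y=\one-\tilde y$ and $\hat w=-\tilde w$. Lemma~\ref{lem:feasible} gives
\[
\min\{n_i-x(V_i),(1-p)n_i\}\le n_i-y(V_i)\le\max\{n_i-x(V_i),(1-q)n_i\},
\]
which is (\ref{eq:sums}). Lemma~\ref{lem:key} for $f(V\setminus\cdot)$ and the set $V\setminus O$ gives (\ref{eq:key}) for $f$ and $O$. The argument above used only (\ref{eq:sums}), (\ref{eq:key}) and the bound on $\hat w$, so it applies unchanged. $\Box$

\medskip
Table~\ref{tab:param} lists the numerical parameters that we use. In every row $(1+\lambda)\tau\le3$. Condition (\ref{eq:c1}) holds with equality in rows 1, 2 and 4. In row 3 it reads $e^{\tau/4}\le23/21$, and indeed $e^{0.090875}<1.0952<23/21$.

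\begin{table}[ht]
\centering
\caption{Parameters for four bands. The last two columns are rounded down.}\label{tab:param}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{cccccc}
\hline
Row & $[p,q]$ & $\lambda$ & $\tau$ & $\rho_1$ & $\rho_2$\\
\hline
1 & $[0,1/3]$ & $5/4$ & $0.2$ & $0.4177$ & $0.4283$\\
2 & $[1/5,2/5]$ & $4/5$ & $0$ & $0.4733$ & $0.4285$\\
3 & $[1/4,1/2]$ & $23/20$ & $0.3635$ & $0.4164$ & $0.4161$\\
4 & $[0,1/2]$ & $100/37$ & $0.63$ & $0.3792$ & $0.3793$\\
\hline
\end{tabular}
\end{table}

\subsection{The case when $\alpha\le1/2$}
We now find the band of an instance. Recall that the groups with $u_i=0$ have been deleted.

\begin{lemma}\label{lem:small}
The instance has band $[0,1/3]$ if $\alpha\le1/3$, band $[1/5,2/5]$ if $1/3\le\alpha\le2/5$, and band $[1/4,1/2]$ if $2/5\le\alpha\le1/2$.
\end{lemma}
\emph{Proof:} The conditions on $\ell_i$ follow from $\ell_i\le\alpha n_i$. Let $\alpha\ge1/3$. If $n_i\le5$, then $u_i\ge1\ge n_i/5$. Otherwise $u_i\ge(n_i-2)/3\ge n_i/5$. Now let $\alpha\ge2/5$. If $n_i\le4$, then $u_i\ge1\ge n_i/4$. If $n_i=5$, then $u_i\ge2$. If $n_i\ge6$, then $u_i\ge(2n_i-4)/5\ge n_i/4$. $\Box$

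\begin{theorem}\label{thm:small}
For $\alpha\le1/2$, \textbf{P.0} has a polynomial-time $0.416$-approximation. Over this range of $\alpha$, the ratio $7/16$ cannot be exceeded.
\end{theorem}
\emph{Proof:} Apply Theorem~\ref{thm:band} with Lemma~\ref{lem:small}, rows 1--3 of Table~\ref{tab:param}, $\rho=0.4161$ and $\epsilon=10^{-4}$.

For the upper bound, let $\alpha=\beta\in[1/4,1/2)$ and use Lemma~\ref{lem:hard} with $k=d=2$. The four tails of each copy form a group, whose quota is $\lfloor4\alpha\rfloor=1$. All $2N$ heads form one group, whose quota is $\lfloor2\alpha N\rfloor\le N$. Property (a) holds with $\theta=\alpha$, and (b) holds because $N$ heads are unmarked. Thus $\Gamma=7(1-\alpha)/8$, which tends to $7/16$ as $\alpha\to1/2$. $\Box$

\subsection{The case when $\alpha>1/2$}
In this range the band can contain densities on both sides of $1/2$.

\begin{lemma}\label{lem:large}
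Let $n_i\ge2$. Then $\ell_i\ge n_i/3$ if $\alpha>1/2$, and $\ell_i\ge n_i/2$ if $\alpha\ge2/3$. Hence the instance has band $[1/3,\alpha]$ if $\alpha>1/2$, and band $[1/2,1]$ if $\alpha\ge2/3$.
\end{lemma}
\emph{Proof:} The cases $n_i=2,3$ are immediate. For $n_i\ge4$ we have $\lfloor n_i/2\rfloor\ge(n_i-1)/2\ge n_i/3$ and $\lfloor2n_i/3\rfloor\ge(2n_i-2)/3\ge n_i/2$. The bands follow because $u_i\ge\ell_i$, and because a singleton group that was not deleted has $u_i=n_i$. $\Box$

\begin{theorem}\label{thm:large}
The following hold for \textbf{P.0}.
\begin{enumerate}
\item[(i)] For each $\alpha\in(1/2,2/3)$ and each $\epsilon>0$ there is a polynomial-time $\big(\frac{3-3\alpha}{5-3\alpha}-\epsilon\big)$-approximation. The ratio $1-\alpha$ cannot be exceeded when $\beta=\alpha$.
\item[(ii)] For $\alpha\ge2/3$ there is a polynomial-time $0.379$-approximation. Over this range of $\alpha$, the ratio $1-e^{-1/2}$ cannot be exceeded.
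\end{enumerate}
\end{theorem}
\emph{Proof:} (i) For the band $[1/3,\alpha]$, the triple (\ref{eq:simple}) has
\[
\rho=\min\Big\{\frac{24}{49},\ \frac{3-3\alpha}{5-3\alpha}\Big\}=\frac{3-3\alpha}{5-3\alpha},
\]
so Theorem~\ref{thm:band} gives the algorithm. For the upper bound, use Lemma~\ref{lem:hard} with $k=3$ and $d=1$. The three tails of each copy form a group, whose quota is $\lfloor3\alpha\rfloor=1$. All $3N$ heads form one group, whose quota is $\lfloor3\alpha N\rfloor\le2N$. Properties (a) and (b) hold with $\theta=\alpha$, and $\Gamma=1-\alpha$.

(ii) For the band $[p,q]=[1/2,1]$ we have $[1-q,1-p]=[0,1/2]$. So Theorem~\ref{thm:band} applies with row 4 of Table~\ref{tab:param}, $\rho=0.3792$ and $\epsilon=10^{-4}$. For the upper bound, let $k=2$, $d\ge2$ and $\alpha=\beta=1-1/(2d)$. In each copy, the two heads form a group with quota $1$, and the $2d$ tails form a group with quota $2d-1$. The complements of the feasible sets are exactly the sets with one head and one tail from each copy. They satisfy (a) and (b) with $\theta=1/2$. Replacing $f$ by $f(V\setminus\cdot)$ transfers Lemma~\ref{lem:hard} to the feasible sets themselves. Finally, $\Gamma=1-(1-\frac1{2d})^d$ tends to $1-e^{-1/2}$ as $d\to\infty$. $\Box$

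\medskip
Both bounds in part (i) decrease to $1/3$ as $\alpha\to2/3$. Theorems~\ref{thm:small} and~\ref{thm:large} therefore give our main result.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, \textbf{P.0} has a polynomial-time $(1/3-\epsilon)$-approximation for all $\alpha\le\beta$. For every $\epsilon>0$ there is a value of $\alpha=\beta$ for which no algorithm with $2^{o(n)}$ value queries achieves $1/3+\epsilon$.
\end{theorem}

The barrier at $1/3$ comes from the rounding of the quotas. It disappears when all groups allow a common density.

\begin{corollary}\label{cor:common}
Suppose that $\ell_i\le\theta n_i\le u_i$ for some $\theta\in[0,1]$ and all $i$, as happens with $\theta=\alpha$ when every $\alpha n_i$ is an integer. Let $\zeta=\min\{\theta,1-\theta\}$. Then \textbf{P.0} has a polynomial-time approximation with ratio $\frac{4(1-\zeta)}{(3-2\zeta)^2}-\epsilon\ge\frac49-\epsilon$.
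\end{corollary}
\emph{Proof:} The instance has band $[\theta,\theta]$. Apply Theorem~\ref{thm:band} with the triple (\ref{eq:simple}) for $[\zeta,\zeta]$. The second term of the minimum is $1/2$, and the first lies in $[4/9,1/2]$. $\Box$

\medskip
This is the ratio that Aggarwal and Lu \cite{AL} obtain for down-closed sets containing $\zeta\one$, now with lower quotas enforced. At $\theta=1/2$ it equals $1/2-\epsilon$, and $1/2$ cannot be exceeded even under the single constraint $|S|=n/2$ \cite[Section 2]{V}.

\section{Extension: Incorporating Global Cardinality Constraint}\label{sec:global}
We now also limit the total number of selected items.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}\small
\textbf{P.A} $\max f(S)$\\
\textbf{subject to:} $\ell_i\le|S\cap V_i|\le u_i,\ \forall i\in[m]$, and $|S|\le c$.
\end{minipage}}
\end{center}

Algorithm~\ref{alg} needs no change, but the lower end of the band must now be measured against $\ell_i$.

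\begin{lemma}\label{lem:global}
The conclusion of Theorem~\ref{thm:band} holds for the instances of \textbf{P.A} with $pn_i\le\ell_i\le qn_i$ for all $i$.
\end{lemma}
\emph{Proof:} If $x\in P$, then $x(V_i)\ge\ell_i\ge pn_i$. So (\ref{eq:sums}) gives $\ell_i\le y(V_i)\le x(V_i)$ for all $i$, and hence $y\in P$. Lemmas~\ref{lem:round} and~\ref{lem:scale} were proved for general $c$, and Lemma~\ref{lem:key} does not involve the constraints. The proof of Theorem~\ref{thm:band} therefore applies. $\Box$

\medskip
In particular, Corollary~\ref{cor:common} holds for \textbf{P.A}, with $\theta=\alpha$, when every $\alpha n_i$ is an integer. In the other direction, the global constraint can force small groups to have a very low average density.

\begin{lemma}\label{lem:single}
Let $k\ge2$ be an integer. For \textbf{P.A} with $\alpha=1-1/k$ and $\beta=1$, the ratio $1-e^{-1/k}$ cannot be exceeded.
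\end{lemma}
\emph{Proof:} In Lemma~\ref{lem:hard}, make each tail a singleton group, with quotas $0$ and $1$. Make the $k$ heads of each copy a group, with quotas $k-1$ and $k$. Let $c=kN$. A feasible set has at least $(k-1)N$ heads and hence at most $N$ tails, so (a) holds with $\theta=1-1/k$. The marked tails and the unmarked heads form a feasible set, so (b) holds. Finally, $\Gamma=1-(1-\frac1{kd})^d$ tends to $1-e^{-1/k}$ as $d\to\infty$. $\Box$

\subsection{The case when $\alpha\le1/2$}
\begin{theorem}
For $\alpha\le1/2$, \textbf{P.A} has a polynomial-time $0.379$-approximation. Over this range of $\alpha$, the ratio $1-e^{-1/2}$ cannot be exceeded.
\end{theorem}
\emph{Proof:} We have $0\le\ell_i\le n_i/2$, so Lemma~\ref{lem:global} applies with row 4 of Table~\ref{tab:param}. The upper bound is Lemma~\ref{lem:single} with $k=2$. $\Box$

\subsection{The case when $\alpha>1/2$}
\begin{theorem}\label{thm:globallarge}
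Let $1/2<\alpha<1$ and $\epsilon>0$.
\begin{enumerate}
\item[(i)] On instances where $\beta<1$ or no group is a singleton, all statements of Theorem~\ref{thm:large} hold for \textbf{P.A}. In particular, $1/3-\epsilon$ is achievable in polynomial time, and $1/3$ cannot be exceeded over this range of $\alpha$.
\item[(ii)] On arbitrary instances, \textbf{P.A} has a polynomial-time $\big(\frac{1-\alpha}{2-\alpha}-\epsilon\big)$-approximation. If $1/(1-\alpha)$ is an integer, the ratio $1-\alpha$ cannot be exceeded.
\end{enumerate}
\end{theorem}
\emph{Proof:} (i) If $\beta<1$, singleton groups have $u_i=0$ and are deleted. So in both cases every remaining group has $n_i\ge2$. By Lemma~\ref{lem:large}, Lemma~\ref{lem:global} applies with $[p,q]=[1/3,\alpha]$, and with $[p,q]=[1/2,1]$ when $\alpha\ge2/3$. We use the same parameters as in Theorem~\ref{thm:large}. The hard instances of that theorem have $\beta<1$ and no singleton groups, and they are instances of \textbf{P.A} with $c=n$.

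(ii) Apply Lemma~\ref{lem:global} with $[p,q]=[0,\alpha]$ and the triple (\ref{eq:simple}). The upper bound follows from Lemma~\ref{lem:single}, since $1-e^{-1/k}<1/k$. $\Box$

\medskip
By part (ii), no ratio independent of $\alpha$ is possible when $\beta=1$ and singleton groups are allowed. The proof of the ratio $\gamma/3$ for \textbf{P.A} in \cite{YT} discards singleton groups on the ground that their items cannot be selected. That step is valid only for $\beta<1$, so their result should be read with the hypothesis of part (i).

\section{Conclusion}
The optimal constant ratio for $(\alpha,\beta)$-fair non-monotone submodular maximization is $1/3$. The same holds under a global cardinality constraint, apart from one degenerate case. The algorithm rests on a bound that leaves each coordinate enough freedom to meet the quotas without a repair step. It remains open to find the optimal ratio for each fixed $\alpha$, and in particular to close the gap between $0.416$ and $7/16$ for $\alpha\le1/2$.

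\end{document}
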